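# Asynchronous Diffusion over Networks: Agent and Link Failures Can Be Stable Apart and Unstable Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed gave a step-size condition under which a diffusion network remains mean-square stable while its agents and links fail at random. We show that their condition can be improved by a factor of two and by no larger constant, even for problems on which each kind of failure alone is known to preserve stability. Normalize the curvature of the cost to at most one, and let the step-sizes lie in $[0,1]$. We consider networks whose failures are independent and identically distributed over time and satisfy a support condition that covers the Bernoulli and Beta models. To each network and gradient noise level we attach an explicit spectral radius $\rho$. If $\rho>1$, we construct smooth, strongly convex, nearly quadratic losses, shared by all agents, on which the network is mean-square unstable. On these losses the network converges exponentially once either its step-sizes or its combination weights are frozen at their means. So does every synchronous network, of any size, whose step-sizes are within a prescribed ratio of each other. The cost has condition number arbitrarily close to one, and no such examples exist when $\rho<1$. With $L$-smooth losses, weakly coupled Bernoulli networks can diverge almost surely at any prescribed step-size in $(2/L,1)$, and the value $2/L$ is optimal. The examples depend on the network and have very large dimension.

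## I. Introduction

In a diffusion network, each agent takes a stochastic-gradient step and then averages the result with its neighbors. Constant step-sizes keep the network adaptive, but they also allow gradient noise to feed back into the iterates, so that stability has to be proved. Zhao and Sayed [1] proved it for a model in which the step-sizes $\mu_k(i)$ and the combination weights are random at the same time. Suppose that the Hessians of the costs have eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, and that the gradient noise has variance at most $\alpha\|w-w^o\|^2+\sigma_v^2$, where $w^o$ is the common minimizer. Then the network is mean-square stable if

$$\frac{\mathbb E\,\mu_k^2(i)}{\mathbb E\,\mu_k(i)}<\frac{2\lambda_{\min}}{\lambda_{\max}^2+\alpha}\qquad\text{for all }k. \tag{1}$$

Theorem 1 of [1] is stated without the factor 2, but its proof gives stability under (1). A synchronous counterpart appears in [2], and the same bound is stated in [3] for networks with local updates.

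Condition (1) is easily seen to be tight for a single agent with $\lambda_{\min}=\lambda_{\max}$ and worst-case noise. That example says nothing about asynchrony, and there are reasons to hope for a better statement that compares the asynchronous network with its synchronous version. For diffusion LMS, mean stability of the individual agents passes to the network for every topology [4]. For small step-sizes, asynchronous, synchronous, and centralized implementations converge at essentially the same rate [5]. These results suggest four questions:

1. Can (1) be relaxed for problems on which synchronous networks are stable at much larger step-sizes?
2. If a network tolerates agent failures and link failures separately, must it tolerate both?
3. Is it enough that failures are rare and that all agents sample the same smooth, strongly convex losses?
4. For a given network, at what point can the two kinds of failure begin to cause instability together?

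We answer the first three questions in the negative. For the fourth we find the exact threshold over costs with condition number close to one.

The closest earlier separations concern linear iterations whose coordinates are updated asynchronously. There, synchronous stability does not imply asynchronous stability, whether the updates are adversarial [6] or random [7]. That mechanism is unavailable here, because the noise-free diffusion recursion is nonexpansive under every schedule that we consider. It is also known that consensus-type updates can have heavier tails than non-cooperative ones [8], and that non-quadratic losses can make local SGD less accurate than mini-batch SGD [9]. Neither result compares synchronous and asynchronous stability.

Our construction borrows two ideas. Passing a signal along a chain, one level per iteration, is classical in oracle lower bounds [10]. Using a large dimension to make the iterate record its own history comes from lower bounds in stochastic convex optimization [11], [12]. The new ingredient is a quadratic inequality that the transfer polynomials of a network satisfy under either kind of failure and violate under both. The body of the paper presents the results and the construction, and the appendices contain the longer proofs.

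*Notation*: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_p=(\mathbb E\|x\|^p)^{1/p}$ for a random vector $x$. The size of a network state $w_i=(w_{1,i},\dots,w_{N,i})$ is $|w_i|=\max_k\|w_{k,i}\|$. The vector of all ones is $\mathbf 1$, and $\operatorname{diag}(G)$ is the diagonal part of $G$. Inequalities between matrices are entrywise.

## II. Preliminaries

### A. Learning Problems

Throughout, $\alpha>1$, $L\triangleq1+\alpha$, and $0<\epsilon<1$. We place the minimizer at the origin, so that iterates and errors coincide.

**Definition 1 (Admissible problems).** An $(\alpha,\epsilon)$-problem is a finite family of losses $Q(\cdot\,;\xi)$ on a Euclidean space, with $\xi$ drawn uniformly, such that:

1. Each loss is strongly convex, is minimized at $0$, and has an $L$-Lipschitz gradient.
2. Each loss differs from a convex quadratic form by a function with $\epsilon$-Lipschitz gradient.
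3. The cost is $J(w)=\mathbb E\,Q(w;\xi)=\frac12w^{\mathsf T}\Lambda w$, where $\Lambda$ is symmetric with eigenvalues in $[1-\epsilon,1]$.
4. The gradient noise satisfies

$$\mathbb E\|\nabla Q(w;\xi)-\Lambda w\|^2\le\alpha\|w\|^2. \tag{2}$$

These problems satisfy the real form of Assumptions 1–3 of [1], with $\lambda_{\min}=1-\epsilon$, $\lambda_{\max}=1$, and $\sigma_v=0$. In even dimension they match the complex conventions of [1] after the cost is doubled.

### B. The Diffusion Recursion

A *schedule* on $N$ agents is a sequence $(M_i,A_i)_{i\ge1}$. Here $M_i$ is diagonal with entries $\mu_k(i)\in[0,1]$, and $A_i=[a_{\ell k}(i)]$ is nonnegative with columns summing to one. From a deterministic state $w_0$, the agents run

$$\psi_{k,i}=w_{k,i-1}-\mu_k(i)\nabla Q(w_{k,i-1};\xi_{k,i}),\qquad w_{k,i}=\sum_\ell a_{\ell k}(i)\,\psi_{\ell,i}. \tag{3}$$

The samples $\xi_{k,i}$ are independent of each other and of the schedule. For $t\le i$, the *transfer polynomials* are the entries of

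$$P^{t,i}(\lambda)\triangleq A_t(I-\lambda M_{t+1})A_{t+1}\cdots(I-\lambda M_i)A_i. \tag{4}$$

They are nonnegative and nonincreasing on $[0,1]$. If we write $\nabla Q(w_{\ell,t-1};\xi_{\ell,t})=Hw_{\ell,t-1}+v_{\ell,t}$ for some fixed matrix $H$, then (3) unrolls to

$$w_{k,i}=\sum_\ell P^{1,i}_{\ell k}(H)\,(I-\mu_\ell(1)H)\,w_{\ell,0}-\sum_{t=1}^i\sum_\ell\mu_\ell(t)\,P^{t,i}_{\ell k}(H)\,v_{\ell,t}. \tag{5}$$

Our benchmark for convergence is the scalar noise-free recursion with curvature $1-\epsilon$:

$$\omega_{k,0}=1,\qquad \omega_{k,i}=\sum_\ell a_{\ell k}(i)\,[1-(1-\epsilon)\mu_\ell(i)]\,\omega_{\ell,i-1}. \tag{6}$$

Note that $0<\omega_{k,i}\le1$.

## III. Network Models

### A. Asynchronous Networks

**Assumption 1 (Independence).** The sequences $\{M_i\}$ and $\{A_i\}$ are each i.i.d., and they are independent of each other.

We write $\bar M=\mathbb EM_i$, $\bar A=\mathbb EA_i$, $\bar\mu_k=\mathbb E\mu_k(i)$, and $\bar\mu_k^{(2)}=\mathbb E\mu_k^2(i)$.

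**Assumption 2 (Both kinds of failure occur).** We have $N\ge2$. The support of $A_i$ contains $I$ and a primitive matrix $\Gamma$. The support of $M_i$ contains $0$, a matrix $M^+$ with positive diagonal, and a matrix $M^o$ with exactly one nonzero entry.

In the *Bernoulli model* of [1], we fix a strongly connected graph with positive edge weights satisfying $\sum_{\ell\ne k}a_{\ell k}<1$. Agent $k$ uses the step-size $\mu_k\in(0,1]$ with probability $q_k\in(0,1)$, and zero otherwise. Link $(\ell,k)$ has weight $a_{\ell k}$ with probability $\eta_{\ell k}\in(0,1)$, and zero otherwise. The self-weights complete the columns to one. In the *Beta model*, the step-sizes and link weights have scaled Beta distributions on $[0,\mu_k]$ and $[0,a_{\ell k}]$. We take all these choices to be independent, so that both models satisfy Assumptions 1 and 2.

### B. Networks with One Kind of Failure

**Definition 2 (Regular schedules).** Let $\kappa\ge1$. A schedule is *$\kappa$-regular* if it is of one of the following types.

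- *Type I (reliable agents).* For all $i$, $\max_k\mu_k(i)\le\kappa\min_k\mu_k(i)$. The number of agents and the matrices $A_i$ are arbitrary.
- *Type II (reliable links).* There is a strongly connected graph on at most $\kappa$ agents, with all self-loops, such that every $A_i$ is at least $1/\kappa$ on its edges and zero elsewhere. The step-sizes are arbitrary in $[0,1]$.

Type I includes all synchronous networks with step-size ratio at most $\kappa$. It also includes a stand-alone agent with any step-size sequence, mini-batch SGD, and local SGD with a common step-size. Under Assumption 2 and for large $\kappa$, the schedules $(\bar M,A_i)$ and $(\bar M,\bar A)$ are of Type I, and $(M_i,\bar A)$ is of Type II. Likewise, for large $\kappa$, a Bernoulli network becomes regular when either its agent failures or its link failures are removed.

### C. Two Growth Rates

Define a random linear map on $N\times N$ matrices by

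$$\mathcal T_i(G)\triangleq A_i^{\mathsf T}\big[(I-M_i)G(I-M_i)+\alpha M_i^2\operatorname{diag}(G)\big]A_i. \tag{7}$$

It has nonnegative coefficients and preserves positive semidefiniteness. Its mean $\bar{\mathcal T}$ depends only on $\alpha$ and the first two moments of $M_i$ and $A_i$.

Let $Z(t,i)$ be the largest entry of $\mathcal T_i\cdots\mathcal T_{t+1}(\mathbf 1\mathbf 1^{\mathsf T})$, with $Z(t,t)=1$. This is the operator norm of the product with respect to the entrywise maximum norm. Hence $Z$ is submultiplicative and $Z(t,i)\le L^{i-t}$. We set

$$\rho\triangleq\text{the spectral radius of }\bar{\mathcal T},\qquad\gamma\triangleq\lim_{i\to\infty}\frac1i\log Z(0,i). \tag{8}$$

By the Furstenberg–Kesten theorem for bounded i.i.d. matrices [13], the limit exists almost surely and is a constant in $[-\infty,\infty)$.

## IV. Main Results

### A. The Threshold for a Given Network

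**Theorem 1 (Instability under joint failures).** Consider a network that satisfies Assumptions 1 and 2 and has $\rho>1$. For every $\kappa\ge1$, $p\ge2$, and $\epsilon\in(0,1)$, there is an $(\alpha,\epsilon)$-problem with the following properties.

(a) There is a constant $K$ such that, for every $\kappa$-regular schedule and all $w_0$, $k$, and $i$,

$$\boxed{\;\|w_{k,i}\|_p\le K\,\omega_{k,i}\,|w_0|\;} \tag{9}$$

(b) In the given network, for every $w_0\ne0$,

$$\boxed{\;\liminf_{i\to\infty}\frac1i\log\mathbb E|w_i|^2>0\;} \tag{10}$$

(c) Suppose also that $\gamma>0$, that the step-sizes take finitely many values, all less than one, and that all self-weights $a_{kk}(i)$ are at least some $a_o>1/2$. Then $\liminf_i\frac1i\log|w_i|>0$ almost surely, for every $w_0\neq0$.

*Proof:* The problem is constructed in Section V. See Appendix C for (a), and Appendix D for (b) and (c). ∎

Part (a) applies to random regular schedules by conditioning. If such a schedule satisfies Assumption 1, then taking expectations in (6) and using $\omega_{k,i}^p\le\omega_{k,i}$ gives

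$$\mathbb E\|w_{k,i}\|^p\le K^p\big[1-(1-\epsilon)\min_\ell\bar\mu_\ell\big]^i\,|w_0|^p. \tag{11}$$

With $p=4$, the networks with one kind of failure are therefore exponentially stable in both of the moments studied in [1], provided that their mean step-sizes are positive.

A standard Lyapunov argument shows that the threshold $\rho=1$ cannot be lowered.

**Theorem 2 (Converse).** If Assumption 1 holds and $\rho<1$, there is an $\epsilon>0$ such that $\mathbb E|w_i|^2\to0$ exponentially on every $(\alpha,\epsilon)$-problem.

*Proof:* See Appendix E. ∎

### B. Consequences for the Step-Size Condition

The coefficient of $G_{kk}$ in $[\mathcal T_i(G)]_{kk}$ is $a_{kk}^2(i)[1-2\mu_k(i)+L\mu_k^2(i)]$. All other coefficients are nonnegative, so for every $k$,

$$\rho\ge\mathbb E[a_{kk}^2(i)]\,\big(1-2\bar\mu_k+L\bar\mu_k^{(2)}\big), \tag{12}$$

$$\gamma\ge\mathbb E\log a_{kk}^2(i)+\mathbb E\log\big[1-2\mu_k(i)+L\mu_k^2(i)\big]. \tag{13}$$

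**Corollary 1 (Sharpness of the moment condition).** Fix a step-size distribution as in Assumption 2, and suppose that $\bar\mu_k^{(2)}/\bar\mu_k>2/(1+\alpha)$ for one agent $k$. Then Theorem 1 applies to every network satisfying Assumptions 1 and 2 with this distribution and with $\mathbb E\,a_{kk}^2(i)$ sufficiently close to one.

*Proof:* The second factor in (12) exceeds one. ∎

On $(\alpha,\epsilon)$-problems, the right side of (1) is $2(1-\epsilon)/(1+\alpha)$, and $\epsilon$ is arbitrary. The constant 2 in (1) thus cannot be increased, even if stability under all $\kappa$-regular schedules is added as a hypothesis.

**Corollary 2 (The Bernoulli model).** Consider a Bernoulli network with $\mu_k=\mu$ and $q_k=q$ for all $k$.

1. If $2N/\alpha<\mu\le1$, then Theorem 1(a)–(b) applies for every graph and all weights, however rare the failures are.
2. If $2/L<\mu<1$ and the link weights are small enough, then all of Theorem 1 applies.
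3. If $\mu\le2/L$, then $|w_i|$ is nonincreasing on every $(\alpha,\epsilon)$-problem.

*Proof:* For part 1, let $x$ be a probability vector with $\bar Ax=x$. A positive semidefinite $G$ satisfies $x^{\mathsf T}Gx\le N\sum_kx_k^2G_{kk}$. Jensen's inequality therefore gives

$$x^{\mathsf T}\bar{\mathcal T}(G)x\ge(1-q\mu)^2x^{\mathsf T}Gx+\alpha q\mu^2\sum_kx_k^2G_{kk}\ge\Big(1-2q\mu+\frac{\alpha q\mu^2}{N}\Big)x^{\mathsf T}Gx.$$

Iterating from $G=I$ shows that $\rho>1$. Part 2 follows from (12) and (13), since $1-2\mu+L\mu^2>1$.

For part 3, a convex loss with $L$-Lipschitz gradient and minimizer $0$ satisfies $\|\nabla Q(w)\|^2\le Lw^{\mathsf T}\nabla Q(w)$ [10]. Hence $\|\psi_{k,i}\|\le\|w_{k,i-1}\|$. ∎

For example, take $N=2$, $L=10^4$, $\mu=0.02$, link weights $1/4$, and failure probabilities $0.01$. By (12) and (13), $\rho>1$ and $\gamma\ge2\log(3/4)+0.99\log4.96>1$. The problem supplied by Theorem 1 with $\kappa=4$ makes this network diverge almost surely. With either kind of failure removed, the network converges on the same problem for every $\mu\in(0,1]$.

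The losses in Theorem 1 cannot be exactly quadratic when the agents' step-sizes are identically distributed. In that case adaptation multiplies the iterate by a random matrix $B$ with the same law at every agent. Mean-square stability of a stand-alone agent gives a positive definite $\Sigma$ with $\mathbb E[B^{\mathsf T}\Sigma B]=\Sigma-I$. Adaptation then contracts $\max_k\mathbb E[w_k^{\mathsf T}\Sigma w_k]$, and combination does not increase it by Jensen's inequality, as in [1].

## V. Construction of the Problem

The losses have two parts. A quadratic part uses gradient noise to amplify the error along a chain of $n$ levels. Since the chain ends, this produces only a transient. A small non-quadratic part restarts the chain when the iterate contains evidence that agents and links have failed together. We first explain what that evidence is.

### A. Constants

Choose $b>0$ and $c$ with $1<b^2<c<\alpha$, and put $\vartheta=b^2/\alpha$. Take $b^2$ so close to $\alpha$ that $\vartheta\rho>1$. Under the hypotheses of (c), also require $\gamma'\triangleq\gamma+\log\vartheta>0$.

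The matrices $\begin{bmatrix}1&\pm b\\ \pm b&c\end{bmatrix}$ have positive determinant and trace less than $L$. Their eigenvalues therefore satisfy $0<\theta_-<1<c<\theta_+<L$. Let $\Theta=\{\theta_-,1,c,\theta_+\}$.

Under the hypotheses of (c), we arrange that $\mu\theta\ne1$ for all $\theta\in\Theta$ and all step-size values $\mu$. This excludes finitely many $c$ and then finitely many $b$, because $\mu<1$ and $\theta_+$ is strictly increasing in $b$.

Finally, choose $h>0$ with

$$21h<\min\{\epsilon,\ \theta_-,\ L-\theta_+\},\qquad b^2+h^2<\alpha. \tag{14}$$

Under the hypotheses of (c), also require $21h<|1-\mu\theta|$ for all such $\mu$ and $\theta$. Set $\lambda_j=1-jh$ for $j=1,2,3$.

### B. A Cone That Contains All Regular Transfers

Let $\chi=(\kappa^2/h)^{2\kappa}$, and define on $\mathbb R^3$

$$\Delta(x)\triangleq x_1(x_1-2x_2+x_3)-\chi(x_3-x_1)^2,\qquad\mathcal C\triangleq\{x:\Delta(x)\le0\}. \tag{15}$$

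The set $\mathcal C$ is closed under multiplication by real scalars.

**Lemma 1 (Regular transfers).** Every transfer polynomial $P$ of a $\kappa$-regular schedule satisfies $(P(\lambda_1),P(\lambda_2),P(\lambda_3))\in\mathcal C$.

*Proof:* See Appendix A. ∎

Joint failures can leave $\mathcal C$. If one agent takes $m$ steps while the others sleep and the links are down, then subsequent averaging produces a positive combination of $1$ and $(1-\mu\lambda)^m$. For large $m$, the first term in (15) is of order $(1-\mu\lambda_3)^m$, while the second is of the order of its square.

To detect this, we use

$$\phi(x)\triangleq c_\phi\,\frac{\max\{\Delta(x),0\}^3}{\|x\|^4},\qquad\phi(0)\triangleq0.$$

This function is even, homogeneous of degree two, and twice continuously differentiable away from $0$. Its Hessian is therefore bounded, and we choose $c_\phi>0$ so that $\nabla\phi$ is 1-Lipschitz. Both $\phi$ and $\nabla\phi$ vanish on $\mathcal C$, so

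$$0\le\phi(x)\le\tfrac12\|x-\hat x\|^2\qquad\text{for all }\hat x\in\mathcal C. \tag{16}$$

### C. The Losses

Three parameters remain: a depth $n\ge3$, a number $\delta\in(0,1]$, and an even integer $D\ge\alpha/h$. They will be fixed in that order.

A vector $w$ consists of one *cell* $w_\sigma\in\mathbb R^3$ for each word $\sigma$ of length $1,\dots,n$ over the letters $\{1,\dots,D\}$. The words of length $j$ form *level* $j$. Let $u=\mathbf 1/\sqrt3\in\mathbb R^3$. For each letter $d$, define the following objects.

- $R_d$ is the orthogonal projection onto the cells whose words begin with $d$. Thus $\sum_dR_d=I$.
- $u_d$ is the vector with cell $u$ at the one-letter word $d$, and zero elsewhere.
- $S_d$ is the linear map with $(S_dw)_{d\sigma}=uu^{\mathsf T}w_\sigma$ whenever $\sigma$ has length at most $n-1$ and does not begin with $d$. All other cells of $S_dw$ are zero.

Let $\Lambda$ act on every cell as $\operatorname{diag}\{\lambda_1,\lambda_2,\lambda_3\}$. Put $\varsigma=(c-1)/D\le h$ and $\Lambda'=\Lambda-\varsigma I$. We use the same symbols for the action of these matrices on one cell. Define

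$$\Phi(w)\triangleq\frac\delta2\|w\|^2+\sum_\sigma\phi(w_\sigma),\qquad g_d(w)\triangleq\frac{(u_d^{\mathsf T}w)\,\Phi(w)}{\sqrt{(u_d^{\mathsf T}w)^2+\Phi(w)}}, \tag{17}$$

with $g_d(0)=0$. A sample $\xi=(d,s)$ consists of a uniform letter and an independent uniform sign. With $H_\xi\triangleq I+(c-1)R_d+sb(S_d+S_d^{\mathsf T})$, its loss is

$$\boxed{\;Q(w;\xi)\triangleq\tfrac12w^{\mathsf T}(H_\xi+\Lambda'-I)w+s\,h\,g_d(w)\;} \tag{18}$$

The main part of the gradient noise is the *packet*

$$y_d(w)\triangleq b\,S_dw+h\sqrt{\Phi(w)}\,u_d. \tag{19}$$

It lies in the range of $R_d$, and each of its cells is a multiple of $u$.

**Lemma 2 (Properties of the losses).** We have $\Phi(w)\le\|w\|^2$, $\|y_d(w)\|^2\le(b^2+h^2)\|w\|^2$, and

$$\nabla Q(w;\xi)=\Lambda'w+s\,y_d(w)+r_\xi(w),\qquad\|r_\xi(w)\|\le2\alpha\|R_dw\|, \tag{20}$$

$$\|r_\xi(w)-\varsigma w\|_p\le3\alpha D^{-1/p}\|w\|\qquad(p\ge2). \tag{21}$$

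For all large $D$, the losses (18) form an $(\alpha,\epsilon)$-problem.

*Proof:* See Appendix B. ∎

## VI. Conclusion

Stability under agent failures and stability under link failures do not imply stability under both. For the networks of Assumptions 1 and 2, and costs with condition number close to one, the implication can fail whenever $\rho>1$, while $\rho<1$ ensures stability. In particular, knowing that the synchronous strategy is stable does not allow a larger constant in (1).

These are worst-case statements. The problem is tailored to the network and its step-sizes, and both its dimension and the transient constant $K$ are very large. There is no conflict with [5], where the problem is fixed and the step-sizes tend to zero. We have not treated the boundary case $\rho=1$, nor determined how large the separation can be in a fixed dimension.

## Appendix A: Proof of Lemma 1

Let $P=P^{t,i}_{\ell k}$ and $x_j=P(\lambda_j)$. We may assume $P\not\equiv0$. By (4),

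$$P(\lambda)=\sum_{\text{paths}}\ \prod_{r=t}^ia_{j_rj_{r+1}}(r)\prod_{r=t+1}^i\big(1-\lambda\mu_{j_r}(r)\big),$$

where the sum is over the paths $\ell=j_t,\dots,j_{i+1}=k$ whose edge weights are all positive. For one path, let $f>0$ be its term at $\lambda_1$, and set

$$\beta_r=\frac{h\,\mu_{j_r}(r)}{1-\lambda_1\mu_{j_r}(r)}\in[h\mu_{j_r}(r),\ \mu_{j_r}(r)],\qquad B=\sum_{r=t+1}^i\beta_r.$$

Its terms at $\lambda_2$ and $\lambda_3$ are $f\prod(1+\beta_r)$ and $f\prod(1+2\beta_r)$. The elementary symmetric polynomials $E_m$ of the $\beta_r$ satisfy $mE_m\le BE_{m-1}$. Therefore

$$1-2\prod(1+\beta_r)+\prod(1+2\beta_r)=\sum_{m\ge2}(2^m-2)E_m\le B\Big[\prod(1+2\beta_r)-1\Big].$$

Give each path probability $f/x_1$. Let $\bar B$ be the mean of $B$, and $B_{\max}$ its maximum. Summing over paths gives

$$x_1-2x_2+x_3\le B_{\max}(x_3-x_1),\qquad x_3-x_1\ge2x_1\bar B.$$

It thus suffices to prove that $B_{\max}\le\chi\bar B$.

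For Type I, every path satisfies

$$h\sum_r\min_j\mu_j(r)\le B\le\kappa\sum_r\min_j\mu_j(r).$$

The claim follows because $\kappa/h\le\chi$.

For Type II, fix a path $(j_r^*)$ that attains $B_{\max}$, and a time $r\in[t+1,i]$. Any two agents are joined by a walk of exactly $N$ edges. We use this to reroute an arbitrary path through $j_r^*$ at time $r$. If $r-N\ge t$, replace its part between times $r-N$ and $r$ by such a walk from $j_{r-N}$ to $j_r^*$. Otherwise, follow the maximizing path from time $t$ to time $r$. Do the same on the other side of $r$.

Only vertices at times strictly between $r-N$ and $r+N$ change. The rerouting map is therefore at most $N^{2N}$-to-one. Since edge factors lie in $[1/\kappa,1]$ and vertex factors lie in $[h,1]$, rerouting multiplies $f$ by at least $(h/\kappa)^{2N}$. It follows that

$$\mathbb P(j_r=j_r^*)\ge\Big(\frac h{\kappa N}\Big)^{2N}\ge\frac1\chi.$$

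Multiplying by the value of $\beta_r$ on the maximizing path and summing over $r$ gives $\bar B\ge B_{\max}/\chi$. ∎

## Appendix B: Proof of Lemma 2

By (16) with $\hat x=0$, we have $\Phi(w)\le\|w\|^2$. The two terms in (19) lie on different levels and $\|S_d\|\le1$, which gives the bound on $y_d$. Also, $\Phi$ is nonnegative with a 2-Lipschitz gradient, so $\|\nabla\Phi\|\le2\sqrt\Phi$.

Write $g_d=F(\tau,\Phi)$, where $\tau=u_d^{\mathsf T}w$, $F(\tau,f)=\tau f/\varrho$, and $\varrho=\sqrt{\tau^2+f}$. Differentiation gives

$$F_\tau=\frac{f^2}{\varrho^3},\qquad F_f=\frac\tau\varrho\Big(1-\frac f{2\varrho^2}\Big),\qquad|F_{\tau\tau}|\le3,\qquad|F_{\tau f}|\le\frac2\varrho,\qquad|F_{ff}|\le\frac1{\varrho^2}.$$

By the chain rule and $\|\nabla\Phi\|\le2\varrho$, the gradient $\nabla g_d=F_\tau u_d+F_f\nabla\Phi$ has Lipschitz constant at most $3+8+4+2=17$ on segments that avoid the origin. At the origin it is continuous and equal to zero, so it is 17-Lipschitz everywhere. Since $F_\tau(0,f)=\sqrt f$, we also get

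$$\|\nabla g_d-\sqrt\Phi\,u_d\|\le3|\tau|+2|\tau|\le5\|R_dw\|.$$

Differentiating (18) now gives (20), with

$$r_\xi(w)=(c-1)R_dw+sb\,S_d^{\mathsf T}R_dw+sh\big(\nabla g_d-\sqrt\Phi\,u_d\big),$$

because $c-1+b+5h\le2\alpha$. Inequality (21) follows from $\sum_d\|R_dw\|^p\le\|w\|^p$ and $\varsigma\le\alpha/D$.

It remains to check Definition 1. The map $S_d$ pairs the direction $u$ in cell $\sigma$ with the direction $u$ in cell $d\sigma$, and these pairs are disjoint. Hence $H_\xi$ is an orthogonal direct sum of the $2\times2$ matrices of Section V-A and the scalars $1$ and $c$. Its spectrum lies in $\Theta$. Moreover,

$$w\mapsto\nabla Q(w;\xi)-H_\xi w\quad\text{is }21h\text{-Lipschitz and vanishes at }0, \tag{22}$$

since $\|\Lambda'-I\|\le4h$. Properties 1 and 2 follow from (14).

Averaging (18) over $\xi$ gives $J(w)=\frac12w^{\mathsf T}(\Lambda'+\varsigma I)w=\frac12w^{\mathsf T}\Lambda w$, which is property 3. By (20) and (21), the root-mean-square noise is at most $(\sqrt{b^2+h^2}+3\alpha D^{-1/2})\|w\|$. By (14), this gives (2) for large $D$. ∎

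## Appendix C: Proof of Theorem 1(a)

Fix a $\kappa$-regular schedule and a finite horizon. Let $U$ be the maximum of $\|w_{k,i}\|_p/\omega_{k,i}$ over all agents and all times from $0$ to the horizon. Define $U_j$, for $1\le j\le n$, in the same way from the level-$j$ part of $w_{k,i}$. Define $U_0$ in the same way from $\sqrt{\Phi(w_{k,i})}$. These numbers are finite. Put

$$V\triangleq|w_0|+\big(\sqrt\delta+D^{-1/(2p)}\big)U.$$

We will show that, for some $C\ge1$ depending only on $\alpha$, $h$, and $p$,

$$U_0\le CV,\qquad U_j\le C(V+U_{j-1})\quad(1\le j\le n). \tag{23}$$

Time $0$ contributes at most $|w_0|$ to each maximum, so fix $k$ and $i\ge1$.

*Step 1: Weights.* For each index $e=(t,\ell)$ with $t\le i$, define the deterministic weight

$$\pi_e\triangleq\mu_\ell(t)\,P^{t,i}_{\ell k}(\lambda_3)\,\omega_{\ell,t-1}/\omega_{k,i}.$$

Write $1-(1-\epsilon)\mu=(1-\lambda_3\mu)+(\epsilon-3h)\mu$ in (6) and unroll:

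$$\omega_{k,i}=\sum_\ell P^{1,i}_{\ell k}(\lambda_3)(1-\lambda_3\mu_\ell(1))+(\epsilon-3h)\,\omega_{k,i}\sum_e\pi_e. \tag{24}$$

Since $\epsilon\ge4h$, we get $\sum_e\pi_e\le1/h$.

Now apply (5) with $H=\Lambda$, and note that $\|P^{t,i}_{\ell k}(\Lambda)\|=P^{t,i}_{\ell k}(\lambda_3)$. Writing $\xi_{\ell,t}=(d_e,s_e)$, we obtain

$$w_{k,i}=x-\sum_ez_e,\qquad z_e\triangleq s_e\,\mu_\ell(t)\,P^{t,i}_{\ell k}(\Lambda)\,y_{d_e}(w_{\ell,t-1}). \tag{25}$$

Here $x$ collects the initial term and the remainders. By (21), (24), and Lemma 2,

$$\|x\|_p\le\big(|w_0|+3\alpha h^{-1}D^{-1/p}U\big)\,\omega_{k,i},\qquad\|z_e\|\le\sqrt\alpha\,\pi_e\,\omega_{k,i}\,\frac{\|w_{\ell,t-1}\|}{\omega_{\ell,t-1}}. \tag{26}$$

*Step 2: The levels.* The matrix $\Lambda$ preserves levels. By (19), the level-$j$ part of $z_e$ has $L^p$ norm at most $\sqrt\alpha\,\pi_e\,\omega_{k,i}U_{j-1}$. Summing over $e$ proves the second inequality in (23).

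*Step 3: The feedback.* Order the indices lexicographically. Call $e$ *heavy* if $\pi_e>D^{-1/2}$, and *light* otherwise. There are at most $\sqrt D/h$ heavy indices. Call a heavy index a *repeat* if its letter equals that of an earlier heavy index.

Let $\hat w$ be the sum of $-z_e$ over the heavy indices that are not repeats. These terms occupy disjoint sets of cells. Each such cell is a multiple of $(P(\lambda_1),P(\lambda_2),P(\lambda_3))$ for a transfer polynomial $P$. By Lemma 1, every cell of $\hat w$ lies in $\mathcal C$. Hence, by (16),

$$\sqrt{\Phi(w_{k,i})}\le\sqrt\delta\,\|w_{k,i}\|+\|x\|+\Big\|\sum_{\text{light}}z_e\Big\|+\Big\|\sum_{\text{repeats}}z_e\Big\|. \tag{27}$$

The signs $s_e$ make the $z_e$ martingale differences. For Hilbert-space-valued martingale differences and $p\ge2$, Burkholder's inequality [14], followed by Minkowski's inequality, gives $\|\sum z_e\|_p\le(p-1)(\sum\|z_e\|_p^2)^{1/2}$. Since $\sum_{\text{light}}\pi_e^2\le D^{-1/2}/h$,

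$$\Big\|\sum_{\text{light}}z_e\Big\|_p\le(p-1)\sqrt{\alpha/h}\;D^{-1/4}\,U\omega_{k,i}.$$

Given all earlier samples, a heavy index is a repeat with probability at most $1/(h\sqrt D)$. The bound on $\|z_e\|$ in (26) is determined by those samples. Therefore

$$\Big\|\sum_{\text{repeats}}z_e\Big\|_p\le\sqrt\alpha\,h^{-1}(h\sqrt D)^{-1/p}\,U\omega_{k,i}.$$

Substituting these bounds into (27) proves the first inequality in (23).

*Step 4: Closing the loop.* By (23), $U_j\le(2C)^{j+1}V$, and so $U\le\sum_{j=1}^nU_j\le(2C)^{n+2}V$. Choose

$$\sqrt\delta=\tfrac14(2C)^{-n-2},\qquad D\ge\delta^{-p}. \tag{28}$$

Then $U\le(2C)^{n+2}|w_0|+U/2$. This proves (9) with $K=2(2C)^{n+2}$, independently of the schedule and the horizon. ∎

## Appendix D: Proof of Theorem 1(b) and (c)

We keep $\delta$ as in (28), so that $\log(1/\delta)=O(n)$. We first study runs in which different packets never overlap, and then compare the actual run with such a run.

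### A. Fresh Runs

Fix an initial state, a schedule, and samples for times $1,\dots,T$. Call the run *fresh* if its $NT$ letters are distinct and $R_dw_{k,0}=0$ for every such letter $d$ and every $k$. Let $y_{\ell,t}$ be the packet produced by agent $\ell$ at time $t$, and $s_{\ell,t}$ its sign.

In a fresh run, (5) holds with $H=\Lambda'$ and $v_{\ell,t}=s_{\ell,t}y_{\ell,t}$. Indeed, suppose this is true up to time $i-1$. Then $R_dw_{k,i-1}=0$ for each letter $d$ drawn at time $i$, so the remainder in (20) vanishes at time $i$ as well. Moreover, the initial term and the different packet terms in (5) occupy disjoint sets of cells.

Let $y^{\le j}$ denote the part of $y$ on levels $1,\dots,j$. Define positive semidefinite matrices by

$$[F_i^{(j)}]_{kk'}\triangleq\sum_{t\le i}\sum_\ell\mu_\ell^2(t)\,\|y^{\le j}_{\ell,t}\|^2\,P^{t,i}_{\ell k}(1)\,P^{t,i}_{\ell k'}(1).$$

They are entrywise nondecreasing in $j$. By (4),

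$$F_i^{(j)}=A_i^{\mathsf T}\Big[(I-M_i)F_{i-1}^{(j)}(I-M_i)+M_i^2\operatorname{diag}_k\big\{\|y_{k,i}^{\le j}\|^2\big\}\Big]A_i. \tag{29}$$

Every transfer polynomial satisfies $u^{\mathsf T}P(\Lambda')u\ge P(1)\ge0$. Since the packets occupy disjoint cells and their cells are multiples of $u$,

$$\sum_{\sigma\text{ of length}\le j}\big(u^{\mathsf T}(w_{k,i})_\sigma\big)^2\ge[F_i^{(j)}]_{kk}. \tag{30}$$

For $1\le j\le n-1$, it follows from (19) that

$$\|y_{k,i}^{\le j+1}\|^2\ge h^2\Phi(w_{k,i-1})+b^2[F_{i-1}^{(j)}]_{kk}. \tag{31}$$

Together with (29), this gives $F_i^{(j+1)}\ge\vartheta\,\mathcal T_i(F_{i-1}^{(j)})$.

Let $X_i$ be the largest entry of $F_i^{(n-1)}$. It is attained on the diagonal, so $X_i\le|w_i|^2$ by (30). Iterating the last matrix inequality, we find that

$$F_t^{(1)}\ge x\,\mathbf 1\mathbf 1^{\mathsf T}\quad\Longrightarrow\quad X_{t+m}\ge x\,\vartheta^mZ(t,t+m)\qquad(x\ge0,\ 0\le m\le n-2). \tag{32}$$

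### B. Restarting the Chain

**Lemma 3 (Restart).** There are an integer $T_0$, a constant $c_0\in(0,1)$, and a set $\mathcal O$ of schedules of length $T_0$ having probability $q_0>0$, all independent of $n$, $\delta$, and $D$, with the following property. If $D$ is large and the schedule of a fresh run at times $t+1,\dots,t+T_0$ lies in $\mathcal O$, then

$$F^{(1)}_{t+T_0}\ge c_0\max\{X_t,\ \delta|w_t|^2\}\,\mathbf 1\mathbf 1^{\mathsf T}. \tag{33}$$

*Proof:* Number the agents so that $M^o=\operatorname{diag}\{\mu_o,0,\dots,0\}$, and choose $m_1$ so that all entries of $\Gamma^{m_1}$ are positive. Consider the following schedule, of length $T_0=3m_1+m_2$:

1. $(M^+,\Gamma)$ once, and then $(0,\Gamma)$ for $m_1-1$ steps;
2. $(M^o,I)$ for $m_2$ steps;
3. $(0,\Gamma)$ for $m_1$ steps;
4. the first stage again.

Let $t'=t+2m_1+m_2$ be the end of the third stage. Then

$$P^{t+1,t'}_{\ell1}(\lambda)=\big[\Gamma^{m_1}(I-\lambda M^o)^{m_2}\Gamma^{m_1}\big]_{\ell1}=f_\ell+f'_\ell\,(1-\mu_o\lambda)^{m_2},$$

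where $f_\ell$ and $f'_\ell$ are positive and do not depend on $m_2$. The numbers $\nu_j=1-\mu_o\lambda_j$ satisfy $0<\nu_1<\nu_2<\nu_3<1$. At the values of this polynomial at $\lambda_1,\lambda_2,\lambda_3$, we therefore have

$$\Delta=f_\ell f'_\ell\,\nu_3^{m_2}(1+o(1))\qquad\text{as }m_2\to\infty.$$

Fix $m_2$ so that this is positive for every $\ell$.

By continuity, there are $\zeta\in(0,1)$ and a neighborhood $\mathcal O$ of this schedule such that, throughout $\mathcal O$ and for all $\varsigma\in[0,\zeta]$, the following quantities are at least $\zeta$:

- all step-sizes at times $t+1$ and $t'+1$;
- all entries of $P^{t'+1,t+T_0}(1)$;
- all values $\phi\big(P^{t+1,t'}_{\ell1}(\Lambda')u\big)$.

The set $\mathcal O$ has positive probability by Assumptions 1 and 2, and $\varsigma\le\zeta$ for large $D$. Using the disjointness of the packets, the homogeneity of $\phi$, and (31), we obtain

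$$\Phi(w_{1,t'})\ge\zeta^3\max_\ell\|y_{\ell,t+1}\|^2\ge\zeta^3\max\big\{X_t,\ \tfrac12h^2\delta|w_t|^2\big\}.$$

The packet $y_{1,t'+1}$ contributes at least $\zeta^4h^2\Phi(w_{1,t'})$ to every entry of $F^{(1)}_{t+T_0}$. Thus (33) holds with $c_0=\zeta^7h^4/2$. ∎

We call an occurrence of $\mathcal O$ a *restart*.

### C. From Fresh Runs to Actual Runs

**Lemma 4 (Comparison).** Let $Y\ge0$ be a function of the first $T$ steps of the schedule such that $|w_T|^2\ge Y|w_0|^2$ in every fresh run. For any $w_0\ne0$, there is an event that depends only on the letters, has probability at least $1-C_T/D$, and on which

$$|w_T|\ge\tfrac12(\sqrt Y-1)\,|w_0|.$$

Here $C_T=(NT)^2+4N^2T(1+L)^{2T}$.

*Proof:* Obtain $w_0'$ from $w_0$ by setting to zero all cells whose words begin with one of the $NT$ letters drawn. Then $\mathbb E|w_0-w_0'|^2\le N^2T|w_0|^2/D$. By Markov's inequality and a union bound, with probability at least $1-C_T/D$ the letters are distinct and

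$$|w_0-w_0'|\le\tfrac12(1+L)^{-T}|w_0|.$$

On this event, the run from $w_0'$ with the same schedule and samples is fresh, and $|w_0'|\ge|w_0|/2$. Hence $|w_T'|\ge\frac12\sqrt Y|w_0|$. Each step of (3) is $(1+L)$-Lipschitz in $|\cdot|$, so $|w_T-w_T'|\le|w_0|/2$. ∎

### D. Mean-Square Divergence

Since $\vartheta\rho>1$, every large $n$ satisfies $c_0q_0(\vartheta\rho)^{n-2}\ge2$. For such an $n$, choose $m$ with $2^m\delta\ge34$, and let $T=m(T_0+n-2)$.

Divide time into $m$ cycles of length $T_0+n-2$. Let $I_j$ be the indicator that the first $T_0$ steps of cycle $j$ form a restart, and let $Z_j$ be the value of $Z$ over its remaining $n-2$ steps. By (32) and (33), Lemma 4 applies with

$$Y=\delta\prod_{j=1}^mc_0\,\vartheta^{n-2}I_jZ_j.$$

All the variables $I_j$ and $Z_j$ are independent. By Jensen's inequality, $\mathbb EZ_j$ is at least the operator norm of $\bar{\mathcal T}^{n-2}$, which is at least $\rho^{n-2}$. Thus $\mathbb EY\ge34$.

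Take $D\ge2C_T$. The letters are independent of $Y$, and $\max\{\sqrt Y-1,0\}^2\ge Y/2-1$. Therefore

$$\mathbb E|w_T|^2\ge\tfrac18\big(\tfrac12\mathbb EY-1\big)|w_0|^2\ge2|w_0|^2.$$

This holds for every initial state, so the Markov property gives $\mathbb E|w_{jT}|^2\ge2^j|w_0|^2$. Intermediate times are covered by $|w_{i+1}|\le(1+L)|w_i|$. This proves (b).

### E. Almost-Sure Divergence

Assume the hypotheses of (c). By (22),

$$\|\psi_{k,i}\|\ge\Big(\min_{\mu,\theta}|1-\mu\theta|-21h\Big)\|w_{k,i-1}\|.$$

If $k$ maximizes $\|\psi_{k,i}\|$, then $\|w_{k,i}\|\ge(2a_o-1)\|\psi_{k,i}\|$. Hence there is a $c_1\in(0,1)$, independent of $n$, $\delta$, and $D$, such that in every run

$$c_1|w_{i-1}|\le|w_i|\le(1+L)|w_{i-1}|. \tag{34}$$

Now let $m=\lfloor n/2\rfloor-1$ and $T=m^2$, and divide time into $m$ windows of length $m$. Let $\mathcal E$ be the event that every window contains a restart. Then

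$$\mathbb P(\mathcal E)\ge1-m(1-q_0)^{\lfloor m/T_0\rfloor}\to1\qquad\text{as }n\to\infty.$$

On $\mathcal E$, select the first restart in each window. The gap after each selected restart, up to the next one or to time $T$, has length at most $2m\le n-2$. In a fresh run, apply (34) before the first restart, (33) at each restart, and (32) on each gap. This gives

$$|w_T|^2\ge c_1^{2m}\,\delta\,c_0^m\,\vartheta^T\Big(\prod_{\text{gaps}}Z\Big)|w_0|^2.$$

At most $m(T_0+1)$ steps lie outside the gaps. By submultiplicativity, $Z(0,T)\le L^{m(T_0+1)}\prod_{\text{gaps}}Z$. Lemma 4 therefore applies with

$$Y=c_1^{2m}\,\delta\,c_0^m\,L^{-m(T_0+1)}\,\vartheta^TZ(0,T)\ \text{ on }\mathcal E,\qquad Y=0\ \text{ otherwise}.$$

The first four factors have logarithm $O(n)$, whereas $T$ is of order $n^2$. Consequently $T^{-1}\log Y\to\gamma'>0$ in probability as $n\to\infty$.

Fix $\beta>0$ so small that

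$$c_2\triangleq(1-2\beta)\,\gamma'/8-2\beta\log(1/c_1)>0.$$

For all large $n$, we have $\mathbb P(Y\ge e^{\gamma'T/2})\ge1-\beta$ and $\frac12(e^{\gamma'T/4}-1)\ge e^{\gamma'T/8}$. Take $D\ge C_T/\beta$. From any nonzero state, Lemma 4 then gives $|w_T|\ge e^{\gamma'T/8}|w_0|$ with probability at least $1-2\beta$. In all cases, (34) gives $|w_T|\ge c_1^T|w_0|$.

The increments of $\log|w_{jT}|$ thus have conditional mean at least $c_2T$, and they are bounded by (34). The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\liminf_j(jT)^{-1}\log|w_{jT}|\ge c_2$ almost surely. Intermediate times are covered by (34). This proves (c).

Finally, the requirements on the parameters are compatible. We take $n$ large enough for both (b) and (c), define $\delta$ by (28), and then take an even $D$ above the finitely many lower bounds imposed on it. ∎

## Appendix E: Proof of Theorem 2

Let $\bar{\mathcal T}^*$ be the adjoint of $\bar{\mathcal T}$ for the trace inner product. It also preserves positive semidefiniteness. Since $\rho<1$, the series $\Sigma=\sum_{j\ge0}(\bar{\mathcal T}^*)^j(I)$ converges to a positive definite matrix with $\bar{\mathcal T}^*(\Sigma)=\Sigma-I$.

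Let $G_i=[w_{k,i}^{\mathsf T}w_{\ell,i}]_{k,\ell}$. Condition on the past and on $(M_i,A_i)$. The gradient noises are then independent and centered, so the expected Gram matrix of the vectors $\psi_{k,i}$ is a sum of two matrices.

The first has entries $w_{k,i-1}^{\mathsf T}(I-\mu_k(i)\Lambda)(I-\mu_\ell(i)\Lambda)w_{\ell,i-1}$. Each of these differs from the corresponding entry of $(I-M_i)G_{i-1}(I-M_i)$ by at most $2\epsilon\operatorname{Tr}G_{i-1}$. The second is diagonal and, by (2), is at most $\alpha M_i^2\operatorname{diag}(G_{i-1})$.

With $C=2\sum_{k,\ell}|\Sigma_{k\ell}|$, it follows that

$$\begin{aligned}\mathbb E[\operatorname{Tr}(\Sigma G_i)\mid w_{i-1}]&\le\operatorname{Tr}\big(\Sigma\,\bar{\mathcal T}(G_{i-1})\big)+C\epsilon\operatorname{Tr}G_{i-1}\\&=\operatorname{Tr}(\Sigma G_{i-1})-(1-C\epsilon)\operatorname{Tr}G_{i-1}.\end{aligned}$$

For $\epsilon\le1/(2C)$, the quantity $\mathbb E\operatorname{Tr}(\Sigma G_i)$ contracts by the factor $1-1/(2\|\Sigma\|)$ at each step. It dominates $\mathbb E|w_i|^2$, which completes the proof. ∎
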